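\documentclass[onecolumn,10pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{A Short Proof of the Entropy Bounds for Combinatorial All-or-nothing Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial $(t,s,v)$-all-or-nothing transform (AONT) is a bijection on $s$-tuples over $v$ symbols for which no $s-t$ outputs exclude any value of any $t$ inputs. For mutually independent inputs, Gu, Akao, Esfahani, Miao and Sakurai bounded the conditional entropy $H(\cX|\cY)$ of $t$ inputs $\cX$ given $s-t$ outputs $\cY$ from both sides. In particular, they showed that it never exceeds the smallest entropy of a set of $t$ inputs.

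This paper proves their theorem in a few lines and for every joint distribution of the inputs, with the joint entropy in place of the sum of the individual entropies. The upper bound, which takes up most of the original proof, follows at once from the fact that $H(\cX|\cY)$ does not depend on $\cX$. The same argument gives their bounds for asymmetric AONTs and weak-AONTs, again without independence. For $(t_i,t_o,s,v)$-weak-AONTs with $t_i<t_o$ and $t_i+t_o<s$, it also gives a smaller error term.
\end{abstract}

\section{Introduction}

Rivest~\cite{Rivest} devised all-or-nothing transforms (AONTs) to slow down exhaustive key search. Such a transform is a public bijection from $s$ input blocks to $s$ output blocks, designed so that an incomplete list of outputs is of no help in finding an input block. Rivest's requirement was computational. Stinson~\cite{Stinson} gave an unconditional version, and D'Arco, Esfahani and Stinson~\cite{DES} extended it to protect $t$ inputs when $t$ outputs are missing.

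Throughout, $\Gamma$ is an alphabet of size $v\ge2$, $[s]=\{1,\ldots,s\}$, and logarithms are to base $2$. The inputs $X_1,\ldots,X_s$ and outputs $Y_1,\ldots,Y_s$ are random variables with values in $\Gamma$, and $\bX=(X_1,\ldots,X_s)$. The letters $\cX,\cX'$ denote sets of inputs and $\cY$ denotes a set of outputs, each regarded as a random tuple. We write $\overline{\cX}$ for the inputs outside $\cX$.

\subsection{Combinatorial AONT}

An array over $\Gamma$ is \emph{unbiased} on a set of $k$ columns if all tuples in $\Gamma^k$ occur equally often in those columns. We consider $v^s\times 2s$ arrays, whose first $s$ columns are the \emph{input columns} and whose last $s$ columns are the \emph{output columns}.

\begin{definition}[\cite{DES,Stinson}]\label{def-sym}
Let $1\le t\le s$. A $v^s\times 2s$ array over $\Gamma$ is a \emph{combinatorial $(t,s,v)$-AONT} if it is unbiased on
\begin{enumerate}
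\item[(1)] the input columns;
\item[(2)] the output columns;
\item[(3)] every set made of $t$ input columns and $s-t$ output columns.
\end{enumerate}
\end{definition}

By (1), the tuple $\bX$ selects one row of the array, and the outputs are read from that row. The definition mentions no probabilities, so the protection it offers varies with the distribution of $\bX$. This leads to the following problem, studied in~\cite{ES,GAEMS}.

\begin{problem}\label{problem}
Given the distribution of the inputs of a combinatorial $(t,s,v)$-AONT, how large is $H(\cX|\cY)$ when $|\cX|=t$ and $|\cY|=s-t$?
\end{problem}

Esfahani and Stinson~\cite{ES} considered $t<s$ and distributions that give every input tuple positive probability. They proved that \emph{perfect security}, meaning $H(\cX|\cY)=H(\cX)$ for all such $\cX$ and $\cY$, holds exactly when $\bX$ is uniform. Gu, Akao, Esfahani, Miao and Sakurai~\cite{GAEMS} then gave a quantitative answer for independent inputs. Their main theorem is the following.

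\begin{theorem}[{\cite[Theorem 10]{GAEMS}}]\label{thm-source}
Suppose that the inputs of a combinatorial $(t,s,v)$-AONT are mutually independent, and let $|\cX|=|\cX'|=t$ and $|\cY|=s-t$. Then
\begin{enumerate}
\item[(1)] $H(\cX|\cY)=H(\cX'|\cY)$;
\item[(2)] $H(\cX|\cY)\ge\max\big\{0,\ \sum_{j\in[s]}H(X_j)-(s-t)\log v\big\}$;
\item[(3)] $H(\cX|\cY)\le\min_{|\cX'|=t}H(\cX')=\min_{I\subseteq[s],\,|I|=t}\sum_{j\in I}H(X_j)\le H(\cX)$.
\end{enumerate}
\end{theorem}

The only proof known to us is the one in~\cite{GAEMS}. It obtains (1) and (2) quickly from the identity $H(\cX|\cY)=\sum_jH(X_j)-H(\cY)$. The work lies in (3), which is deduced from a lower bound on $H(\cY)$. To get that bound, the distribution of $\cY$ is expanded over the rows of the array and factored by independence. Jensen's inequality is then applied, and the resulting double sum is reindexed using the unbiased property.

We keep the identity and the derivation of (1) and (2), and observe that \emph{(3) is a consequence of (1)}:
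\[
H(\cX|\cY)=H(\cX'|\cY)\le H(\cX').
\]
No lower bound on $H(\cY)$ is needed, and neither is independence. The result (Theorem~\ref{thm-main}) therefore bounds the quantity in Problem~\ref{problem} for all input distributions, a direction proposed in the conclusion of~\cite{GAEMS}.

The step above has a classical model. If a key $K$ and a ciphertext $C$ determine a message $M$, then $H(M|C)\le H(K|C)\le H(K)$. This is the usual entropy proof of Shannon's bound on key size~\cite{Massey,Shannon}. In an AONT, any $t$ inputs can act as the key for the ``ciphertext'' $\cY$.

\subsection{Asymmetric AONT}

Esfahani and Stinson~\cite{ESasym} allowed the number $t_o$ of missing outputs to exceed the number $t_i$ of protected inputs. They also introduced a weaker variant. Call an array \emph{covering} on a set of $k$ columns if every tuple in $\Gamma^k$ occurs in those columns.

\begin{definition}[\cite{ESasym}]\label{def-asym}
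Let $1\le t_i\le t_o\le s$. A $v^s\times 2s$ array over $\Gamma$ is a \emph{combinatorial asymmetric $(t_i,t_o,s,v)$-AONT} if it is unbiased on
\begin{enumerate}
\item[(1)] the input columns;
\item[(2)] the output columns;
\item[(3)] every set made of $t_i$ input columns and $s-t_o$ output columns.
\end{enumerate}
It is a \emph{combinatorial asymmetric $(t_i,t_o,s,v)$-weak-AONT} if it is covering on these sets.
\end{definition}

Every asymmetric AONT is a weak-AONT. Since there are $v^s$ rows, a weak-AONT still lists each input $s$-tuple and each output $s$-tuple exactly once.

For independent inputs, bounds on $H(\cX|\cY)$ for both kinds of array are given in~\cite[Theorems 20 and 24]{GAEMS}, by longer computations of the type described above. We derive them for arbitrary inputs from one application of the chain rule (Theorems~\ref{thm-asym} and~\ref{thm-weak}).

Section~\ref{sec-sym} contains the complete proof of Theorem~\ref{thm-source} and discusses when the bounds are attained. Sections~\ref{sec-asym} and~\ref{sec-weak} treat asymmetric AONTs and weak-AONTs, and Section~\ref{sec-conclusion} sums up.

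\section{AONT with arbitrary inputs}\label{sec-sym}

We use only the following textbook facts about random variables with finitely many values~\cite[Chapter 2]{CT}.
\begin{enumerate}
\item[(E1)] $H(U,W)=H(W)+H(U|W)$.
\item[(E2)] $0\le H(U|W)\le H(U)$, with equality on the right exactly when $U$ and $W$ are independent.
\item[(E3)] If $U$ takes values in a set of size $n$, then $H(U)\le\log n$, with equality exactly when $U$ is uniform on that set.
\end{enumerate}

\subsection{Bounds for every input distribution}

\begin{theorem}\label{thm-main}
Let the inputs of a combinatorial $(t,s,v)$-AONT have any joint distribution, and let $|\cX|=|\cX'|=t$ and $|\cY|=s-t$. Then
\begin{enumerate}
\item[(1)] $H(\cX|\cY)=H(\cX'|\cY)$;
\item[(2)] $H(\cX|\cY)\ge\max\{0,\ H(\bX)-(s-t)\log v\}$;
\item[(3)] $H(\cX|\cY)\le\min_{|\cX'|=t}H(\cX')\le H(\cX)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $s$-tuple occurs exactly once in the input columns, and exactly once in the columns of $(\cX,\cY)$. So $(\cX,\cY)$ is the image of $\bX$ under a permutation of $\Gamma^s$, and the two have the same entropy. By (E1),
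\begin{equation}\label{eq-identity}
H(\cX|\cY)=H(\bX)-H(\cY).
\end{equation}
The right side does not involve $\cX$, which proves (1). The left side is nonnegative, and $H(\cY)\le(s-t)\log v$ by (E3), which proves (2). Finally, (1) and (E2) give $H(\cX|\cY)=H(\cX'|\cY)\le H(\cX')$ for every set $\cX'$ of $t$ inputs, and $\cX$ is one of these sets. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-source}]
For independent inputs, $H(\bX)=\sum_{j\in[s]}H(X_j)$ and $H(\cX')=\sum_{X_j\in\cX'}H(X_j)$. Substitute these into Theorem~\ref{thm-main}.
\end{proof}

\begin{remark}
Identity~\eqref{eq-identity} is \cite[Lemma 11]{GAEMS} for independent inputs, and it appears for certain dependent inputs in the proof of \cite[Theorem 15]{GAEMS}. The estimate on which the original proof of (3) rests is now a by-product. Indeed, \eqref{eq-identity}, (E2) and (E1) give
\[
H(\cY)\ge H(\bX)-H(\cX)=H(\overline{\cX}|\cX).
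\]
For independent inputs this says that $H(\cY)$ is at least the entropy of any $s-t$ inputs, which is \cite[Eq.~(10)]{GAEMS}.
\end{remark}

The next example shows that a single distribution can attain both bounds even when they differ.

\begin{example}
Over $\Gamma=\mathbb{Z}_3$, put $Y_1=X_1-X_2$ and $Y_2=X_1+X_2$. Any two of the four coordinates determine the others, so this is a combinatorial $(1,2,3)$-AONT; it is the one tabulated in~\cite{ES,GAEMS}. Let $X_1$ be uniform and $X_2=X_1$. Then $H(\bX)=\log3$, and the bounds of Theorem~\ref{thm-main} are $0$ and $\log3$. As $Y_1=0$ and $Y_2=2X_1$,
\[
H(X_1|Y_1)=\log3,\qquad H(X_1|Y_2)=0.
\]
Here $H(X_1)+H(X_2)-\log 3>0$. So for dependent inputs, $H(\bX)$ cannot be replaced by $\sum_jH(X_j)$ in the lower bound.
\end{example}

\subsection{AONT with $s-t$ uniform inputs}

We next identify the distributions for which the two entropy expressions in Theorem~\ref{thm-main} agree.

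\begin{theorem}\label{thm-equality}
In the setting of Theorem~\ref{thm-main}, the equality
\[
H(\bX)-(s-t)\log v=\min_{|\cX'|=t}H(\cX')
\]
holds if and only if there is a set $\cX_0$ of $t$ inputs such that $\overline{\cX_0}$ is uniform on $\Gamma^{s-t}$ and independent of $\cX_0$. In that case, whenever $|\cX|=t$ and $|\cY|=s-t$,
\[
H(\cX|\cY)=H(\cX_0)=\min_{|\cX'|=t}H(\cX').
\]
\end{theorem}

\begin{proof}
For every set $\cX'$ of $t$ inputs, (E1)--(E3) give
\[
H(\bX)-H(\cX')=H(\overline{\cX'}|\cX')\le H(\overline{\cX'})\le(s-t)\log v.
\]
Thus $H(\cX')\ge H(\bX)-(s-t)\log v$, with equality exactly when $\overline{\cX'}$ is independent of $\cX'$ and uniform. This proves the equivalence and shows that $\cX_0$ attains the minimum. The value of $H(\cX|\cY)$ then follows from Theorem~\ref{thm-main}(2) and (3).
\end{proof}

The last assertion recovers \cite[Theorems 14 and 15]{GAEMS}. Its case $\cX=\cX_0$ is the result on randomized AONTs in \cite[Theorem 3.1]{ES}.

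\section{Asymmetric AONT with arbitrary inputs}\label{sec-asym}

In this section and the next, we write
\[
m=\min_{|\cX'|=t_i}H(\cX').
\]
For independent inputs, $m$ is the sum of the $t_i$ smallest of $H(X_1),\ldots,H(X_s)$, and the following statement becomes \cite[Theorem 20]{GAEMS}.

\begin{theorem}\label{thm-asym}
Let the inputs of a combinatorial asymmetric $(t_i,t_o,s,v)$-AONT have any joint distribution, and let $|\cX|=t_i$ and $|\cY|=s-t_o$. Then
\begin{enumerate}
\item[(1)] $H(\cX|\cY)\ge\max\{0,\ H(\bX)-(s-t_i)\log v\}$;
\item[(2)] $H(\cX|\cY)\le\min\{H(\cX),\ m+(t_o-t_i)\log v,\ m+s\log v-H(\bX)\}$.
\end{enumerate}
Moreover, the third term in (2) is never smaller than the first, so it can be omitted.
\end{theorem}

\subsection{A lemma for both asymmetric models}

When $t_i<t_o$, the numbers $H(\cX'|\cY)$ for different $\cX'$ need not be equal. They do lie in a common interval, whose length is controlled by counting rows, and this is all that the argument requires.

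\begin{lemma}\label{lem-general}
Let the inputs of a combinatorial asymmetric $(t_i,t_o,s,v)$-weak-AONT have any joint distribution, and let $|\cX|=t_i$ and $|\cY|=s-t_o$. Suppose that for every set $\cX'$ of $t_i$ inputs, each value of $(\cX',\cY)$ occurs in at most $\lambda$ rows. Then
\[
\max\{0,\ H(\bX)-(s-t_o)\log v-\log\lambda\}\le H(\cX|\cY)\le\min\{H(\cX),\ m+\log\lambda\}.
\]
\end{lemma}

\begin{proof}
Let $|\cX'|=t_i$. Since $\cX'$ and $\cY$ are functions of $\bX$, the chain rule (E1) gives
\[
H(\bX)=H(\cY)+H(\cX'|\cY)+H(\bX|\cX',\cY).
\]
Each value of $(\cX',\cY)$ leaves at most $\lambda$ possibilities for $\bX$. Applying (E3) to each conditional distribution shows that the last term lies between $0$ and $\log\lambda$. Hence all the numbers $H(\cX'|\cY)$, including $H(\cX|\cY)$, lie in the interval
\[
\big[\,H(\bX)-H(\cY)-\log\lambda,\ \ H(\bX)-H(\cY)\,\big].
\]
Its left endpoint is at least $H(\bX)-(s-t_o)\log v-\log\lambda$ by (E3). Its length is $\log\lambda$, so
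\[
H(\cX|\cY)\le H(\cX'|\cY)+\log\lambda\le H(\cX')+\log\lambda
\]
for every $\cX'$. The remaining bounds $0\le H(\cX|\cY)\le H(\cX)$ are (E2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm-asym}}

\begin{proof}
By the unbiased property, each value of $t_i$ inputs and $s-t_o$ outputs occurs in exactly $v^{t_o-t_i}$ rows. Lemma~\ref{lem-general} with $\lambda=v^{t_o-t_i}$ gives (1) and the first two bounds in (2). For the third, choose $\cX'$ with $H(\cX')=m$. Then $H(\bX)=m+H(\overline{\cX'}|\cX')\le m+(s-t_i)\log v$, and therefore
\[
m+s\log v-H(\bX)\ge t_i\log v\ge H(\cX).\qedhere
\]
\end{proof}

\section{Asymmetric weak-AONT with arbitrary inputs}\label{sec-weak}

For a weak-AONT, only the row count changes.

\begin{theorem}\label{thm-weak}
Let the inputs of a combinatorial asymmetric $(t_i,t_o,s,v)$-weak-AONT have any joint distribution, and let $|\cX|=t_i$ and $|\cY|=s-t_o$. Put
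\[
\lambda_1=v^{s-t_i}-v^{s-t_o}+1,\qquad \lambda_2=v^{t_o}-v^{t_i}+1,\qquad \lambda=\min\{\lambda_1,\lambda_2\}.
\]
Then
\begin{enumerate}
\item[(1)] $H(\cX|\cY)\ge\max\{0,\ H(\bX)-(s-t_o)\log v-\log\lambda\}$;
\item[(2)] $H(\cX|\cY)\le\min\{H(\cX),\ m+\log\lambda\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|\cX'|=t_i$, and let $N$ be the number of rows in which $(\cX',\cY)$ has a given value $(\mathbf{u},\mathbf{w})$. Exactly $v^{s-t_i}$ rows have $\cX'=\mathbf{u}$. By the covering property, each of the $v^{s-t_o}-1$ other values of $\cY$ occupies at least one of them, so $N\le\lambda_1$. Likewise, exactly $v^{t_o}$ rows have $\cY=\mathbf{w}$, and each of the $v^{t_i}-1$ other values of $\cX'$ occupies at least one of them, so $N\le\lambda_2$. Now apply Lemma~\ref{lem-general}.
\end{proof}

The count $N\le\lambda_1$ comes from~\cite{GAEMS}. For independent inputs and with $\lambda_1$ in place of $\lambda$, Theorem~\ref{thm-weak} is \cite[Theorem 24]{GAEMS}. The constant $\lambda_2$ does not grow with $s$, and
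\[
\lambda_1-\lambda_2=(v^{s-t_o}-v^{t_i})(v^{t_o-t_i}-1).
\]
Hence $\lambda<\lambda_1$ exactly when $t_i<t_o$ and $t_i+t_o<s$.

\begin{example}
Take any $(1,2,s,2)$-weak-AONT with $s\ge4$ and with $\bX$ uniform. Such arrays exist for all these $s$~\cite{ESasym}. The constant $\lambda_1=2^{s-2}+1$ yields only $H(\cX|\cY)\ge0$, whereas $\lambda_2=3$ yields $H(\cX|\cY)\ge2-\log3>0.41$.
\end{example}

\section{Conclusion}\label{sec-conclusion}

Once $s-t$ outputs of a combinatorial $(t,s,v)$-AONT are known, any $t$ inputs determine all the others. All sets of $t$ inputs therefore have the same conditional entropy, which cannot exceed the prior entropy of any one of them. This gives the upper bound of Gu et al.\ without computing the distribution of the outputs, and their whole theorem extends to every input distribution. In the asymmetric models, the conditional entropies agree up to the logarithm of a row count, which yields the corresponding bounds. We have not determined whether the constant $\lambda$ in Theorem~\ref{thm-weak} is best possible when $t_i<t_o$.

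\begin{thebibliography}{9}

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{DES}
P.~D'Arco, N.~Nasr Esfahani, and D.~R. Stinson, ``All or nothing at all,'' \emph{Electron. J. Combin.}, vol.~23, no.~4, \#P4.10, 2016.

\bibitem{ES}
N.~Nasr Esfahani and D.~R. Stinson, ``On security properties of all-or-nothing transforms,'' arXiv:2103.05697, 2021.

\bibitem{ESasym}
N.~Nasr Esfahani and D.~R. Stinson, ``Asymmetric all-or-nothing transforms,'' \emph{Mathematical Cryptology}, vol.~1, no.~1, pp.~89--102; arXiv:2105.14988, 2021.

\bibitem{GAEMS}
Y.~Gu, S.~Akao, N.~Nasr Esfahani, Y.~Miao, and K.~Sakurai, ``On the information-theoretic security of combinatorial all-or-nothing transforms,'' arXiv:2202.10280, 2022. Statement and equation numbers refer to the arXiv version.

\bibitem{Massey}
J.~L. Massey, ``An introduction to contemporary cryptology,'' \emph{Proc. IEEE}, vol.~76, no.~5, pp.~533--549, 1988.

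\bibitem{Rivest}
R.~L. Rivest, ``All-or-nothing encryption and the package transform,'' in \emph{Fast Software Encryption}, Lecture Notes in Computer Science, vol.~1267, pp.~210--218, 1997.

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

\bibitem{Stinson}
D.~R. Stinson, ``Something about all or nothing (transforms),'' \emph{Des. Codes Cryptogr.}, vol.~22, pp.~133--138, 2001.

\end{thebibliography}

\end{document}
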